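\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A Short Count of the Local Minima in Least Median of Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\maketitle

\begin{abstract}
In a linear regression model with $p$ parameters and nondegenerate data, the $(k+1)$th largest absolute residual has exactly $\binom{p+k}{p}$ local minima. This formula of Krivulin is proved by calculating in two ways the probability that $n$ tosses of a coin give more than $p$ heads. The proof uses no induction, recurrence, system of equations or binomial identity. The nondegeneracy condition is also shown to be necessary, so the proof covers all data for which the theorem is true.
\end{abstract}

\section{Introduction}

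The \emph{least median of squares} (LMS) method of Rousseeuw \cite{Rous84} fits a linear model by making the median of the squared residuals as small as possible. Given vectors $x_1,\ldots,x_n\in\mathbb{R}^p$ and real numbers $y_1,\ldots,y_n$, where $n>p\ge1$, we call
\[
r_i(\theta)=|y_i-x_i^{\top}\theta|,\qquad \theta\in\mathbb{R}^p,
\]
the $i$th residual. As in \cite{Kriv92}, the median is the $(\lfloor n/2\rfloor+1)$th smallest value. Squaring then has no effect on where the local minima lie, and the problem reads
\begin{equation}\label{lms}
\min_{\theta}\ \operatorname{med}\{r_1(\theta),\ldots,r_n(\theta)\}.
\end{equation}

Krivulin \cite{Kriv92} found that the number $M_k$ of local minima of the $(k+1)$th largest residual is $\binom{p+k}{p}$. His sketch of a proof groups the subsets of observations by their best $l_\infty$ fit, which gives one equation involving all the $M_k$. To separate the unknowns, he asserts without a general proof that they do not depend on $n$, and then solves a recurrence.

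Complete counting arguments are known in discrete geometry. Clarkson \cite{Clar93} bounded the number of local minima on a level of a hyperplane arrangement by the same binomial coefficient, and G\"artner and Welzl \cite{Gart01} gave the exact count for regular LP-type problems. This approach takes one equation for each size of subset and solves the resulting triangular system. Closely related quantities have been treated by deleting one point at a time and using induction on $k$ (see \cite{Welz01} and \cite[Appendix~A]{Stre25}). A geometric derivation of Clarkson's bound can be found in \cite{Edel24}.

Our aim is a proof in which nothing has to be solved. We keep Krivulin's grouping of subsets, but choose the subset by tossing a biased coin. The numbers $M_k$ and $\binom{p+k}{p}$ then appear as the coefficients of the same polynomial. The tools are standard: such sampling is familiar from the Clarkson--Shor method \cite{Clar89}, and expansions of the form (\ref{first}) below are used for reliability polynomials \cite{Ball82}. What we add, and have not seen used for this theorem, is the direct comparison with the waiting time for the $(p+1)$th head.

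Section~2 describes the subsets that share an $l_\infty$ fit, and Section~3 identifies the local minima. They are counted in Section~4. These three sections form the whole proof and rely on no outside result. Section~5 shows that the hypothesis of the theorem holds generically and cannot be weakened. Two applications are given in Section~6.

\section{Representation of the Problem}

Let $N=\{1,\ldots,n\}$. For nonempty $I\subseteq N$ and $k=0,\ldots,n-p-1$, put
\[
\varrho_I(\theta)=\max_{i\in I}r_i(\theta),\qquad
f_k(\theta)=\min_{|I|=n-k}\varrho_I(\theta).
\]
The last minimum is attained when $I$ indexes the $n-k$ smallest residuals, so $f_k$ is the $(k+1)$th largest residual. We write $M_k$ for the number of its points of local minimum, strict or not.

Let $P(I)$ be the problem of minimizing $\varrho_I$. Since $\varrho_I$ is convex, each of its local minima solves $P(I)$. An index $i\in I$ is \emph{active} at $\theta$ if $r_i(\theta)=\varrho_I(\theta)$. We call the data \emph{nondegenerate} if
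\begin{quote}
for every $I\subseteq N$ with $|I|>p$, the problem $P(I)$ has a unique solution, and exactly $p+1$ indices of $I$ are active there.
\end{quote}
We denote this solution by $\theta_I$, the minimum value by $m_I$, and the set of active indices by $A(I)$.

Both properties are used in the argument of \cite{Kriv92}, although the only assumptions stated there to exclude degenerate cases are that $n\ge2p$ and that the $x_i$ span $\mathbb{R}^p$. Those assumptions alone are not enough. For $p=1$, $x_1=x_2=x_3=1$ and $y=(0,0,1)$, the function $f_1(\theta)=|\theta|$ has one local minimum rather than two. Until the end of Section~4, the data are nondegenerate.

A \emph{basis} is any $(p+1)$-subset $B$ of $N$. All its indices are active at $\theta_B$. Its set of \emph{violators} is
\[
V(B)=\{j\in N:\ r_j(\theta_B)>m_B\}\subseteq N\setminus B.
\]
The next observation underlies the sketch in \cite{Kriv92} and is standard for LP-type problems (see, e.g., \cite[Section~4]{Bris09}).

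\begin{lemma}\label{interval}
Let $B$ be a basis and $|I|>p$. Then $A(I)=B$ if and only if $B\subseteq I\subseteq N\setminus V(B)$. In that case $\theta_I=\theta_B$ and $m_I=m_B$.
\end{lemma}

\begin{proof}
If $A(I)=B$, then $\varrho_I=\varrho_B$ near $\theta_I$ by continuity. So $\theta_I$ is a local minimum of $\varrho_B$, whence $\theta_I=\theta_B$, $m_I=m_B$, and $I$ contains no violator of $B$. Conversely, if $B\subseteq I\subseteq N\setminus V(B)$, then $\varrho_I\ge\varrho_B$, with equality at $\theta_B$. Hence $\theta_I=\theta_B$. The $p+1$ indices of $B$ are active there, so $A(I)=B$.
\end{proof}

\section{An Analysis of the Local Minima}

Taking $I=N\setminus V(B)$ in Lemma~\ref{interval}, we see that for every basis $B$,
\begin{equation}\label{noties}
r_i(\theta_B)=m_B\quad\text{if and only if}\quad i\in B.
\end{equation}

\begin{lemma}\label{minima}
The map $B\mapsto\theta_B$ is a bijection from the bases with $k$ violators to the local minima of $f_k$.
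\end{lemma}

\begin{proof}
Let $|V(B)|=k$. By (\ref{noties}) and continuity, $f_k=\varrho_B$ near $\theta_B$, so $\theta_B$ is a local minimum of $f_k$. This point determines $B$ as the set of $i$ with $r_i(\theta_B)=f_k(\theta_B)$.

Conversely, let $\theta$ be a local minimum of $f_k$, and let $I$ index the $n-k$ smallest residuals at $\theta$, with ties broken arbitrarily. Then $\varrho_I\ge f_k$, with equality at $\theta$, so $\theta$ is a local minimum of $\varrho_I$. Hence $\theta=\theta_I=\theta_B$, where $B=A(I)$. The residuals indexed by $I$ are at most $m_B$. The other $k$ are at least $m_B$, and by (\ref{noties}) they exceed it. Thus $|V(B)|=k$.
\end{proof}

\section{The Number of Local Minima}

\begin{theorem}\label{main}
For nondegenerate data and every $k=0,\ldots,n-p-1$,
\begin{equation}\label{formula}
M_k=\binom{p+k}{p}.
\end{equation}
\end{theorem}

\begin{proof}
Toss $n$ times a coin that shows tails with probability $q\in(0,1)$, and let $I\subseteq N$ be the set of tosses that give heads. We calculate the probability that $|I|>p$ in two ways.

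First, split this event according to the basis $A(I)$. By Lemma~\ref{interval}, a given basis $B$ occurs exactly when the $p+1$ tosses in $B$ are heads and those in $V(B)$ are tails. By Lemma~\ref{minima}, there are $M_k$ bases with $k$ violators. Therefore
\begin{equation}\label{first}
\Pr(|I|>p)=\sum_{k=0}^{n-p-1}M_k\,(1-q)^{p+1}q^k.
\end{equation}

Second, split it according to the number $k$ of tails before the $(p+1)$th head. A given $k$ occurs exactly when $p$ of the first $p+k$ tosses are heads and the next toss is a head too. Therefore
\begin{equation}\label{second}
\Pr(|I|>p)=\sum_{k=0}^{n-p-1}\binom{p+k}{p}(1-q)^{p+1}q^k.
\end{equation}

Cancel $(1-q)^{p+1}$ and compare the coefficients of $q^k$.
\end{proof}

For $n\ge2p$ we may take $k=\lfloor(n-1)/2\rfloor$. The objective function in (\ref{lms}) thus has $\binom{p+\lfloor(n-1)/2\rfloor}{p}$ local minima.

To compare with the earlier arguments, note that the single equation of \cite{Kriv92} is (\ref{first}) at $q=1/2$, multiplied by $2^n$. Counting the subsets of each size $s$, as in \cite{Clar93,Gart01}, gives instead
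\[
\sum_{k=0}^{n-s}M_k\binom{n-p-1-k}{s-p-1}=\binom{n}{s},\qquad s=p+1,\ldots,n.
\]
One must then invert this system, or guess its solution and check a convolution identity. In (\ref{first}) each unknown has its own power of $q$, and (\ref{second}) supplies its value as the number of ways to place $p$ heads among $p+k$ tosses.

\section{The Scope of the Theorem}

This section plays no part in the proof of Theorem~\ref{main}. It shows that the theorem covers the usual case of general position, and indeed every case in which its conclusion is true. For arbitrary data, $P(I)$ is a feasible linear program bounded below, so it has a solution.

\begin{proposition}\label{generic}
Suppose that any $p$ of the $x_i$ are linearly independent, and that no $p+2$ residuals are equal at any $\theta$. Then the data are nondegenerate. These assumptions hold for almost all data.
\end{proposition}

\begin{proof}
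Let $\theta$ solve $P(I)$, where $|I|>p$. If at most $p$ indices are active, then $\varrho_I(\theta)>0$, and the active residuals all vanish at some point. A small step towards that point decreases $\varrho_I$, which is impossible. So every solution has exactly $p+1$ active indices.

If $\theta$ and $\theta'$ are solutions, so is their midpoint. For an index $i$ active at the midpoint, the numbers $y_i-x_i^\top\theta$ and $y_i-x_i^\top\theta'$ lie in $[-m_I,m_I]$, and their mean is an endpoint. They are therefore equal. Thus $x_i^\top(\theta-\theta')=0$ for $p+1$ indices, and $\theta=\theta'$.

The first assumption excludes the zeros of finitely many determinants. If $p+2$ residuals are equal, the corresponding part of $y$ lies in the span of $p+1$ vectors, namely the $p$ columns formed by the corresponding $x_i^\top$ and a vector of signs. For fixed $x_i$, this confines $y$ to finitely many hyperplanes.
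\end{proof}

For the converse of Theorem~\ref{main} we use Helly's theorem: if a finite family of more than $d$ convex sets in $\mathbb{R}^d$ has empty intersection, then so do some $d+1$ of its members.

\begin{proposition}\label{converse}
If (\ref{formula}) holds for all $k=0,\ldots,n-p-1$, then the data are nondegenerate.
\end{proposition}

\begin{proof}
\emph{Solutions are unique.} Let $\theta$ solve $P(I)$, where $|I|>p$, and let exactly $k$ residuals exceed $\varrho_I$ at $\theta$. Then $f_k\ge\varrho_I$ near $\theta$, with equality at $\theta$, so $\theta$ is a local minimum of $f_k$. The solution set of $P(I)$ is therefore finite. Being convex, it is a single point $\theta_I$.

\emph{At least $p+1$ indices are active.} Let $A$ be the active set, so that $\varrho_I=\varrho_A$ near $\theta_I$ and $\theta_I$ solves $P(A)$. By uniqueness, the $x_i$ with $i\in A$ span $\mathbb{R}^p$. If $|A|=p$, these observations can be fitted exactly. Then $m_I=0$ and $A=I$, a contradiction.

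\emph{Distinct bases with the same solution and value are disjoint.} Group the bases into classes by the pair $(\theta_B,m_B)$. Helly's theorem, applied to the sets $\{r_i<m_I\}$ for $i\in I$, shows that every $I$ with $|I|>p$ contains a basis of the class $(\theta_I,m_I)$. For a class $\mathcal C$, let $\tau(\mathcal C)$ be the least size of a set that meets all its members.

Let $\theta$ be a local minimum of $f_k$ with value $m$. Put $J=\{i:r_i(\theta)\le m\}$ and $a=n-|J|$, so that $a\le k$. Every $(n-k)$-subset $I$ of $J$ has $\varrho_I\ge f_k$, with equality at $\theta$. It therefore contains a basis of the class $\mathcal C$ given by $(\theta,m)$. It follows that $0\le k-a<\tau(\mathcal C)$. Since $a$ depends only on $\mathcal C$, each class accounts for at most $\tau(\mathcal C)$ pairs $(k,\theta)$. Hence
\[
\binom{n}{p+1}=\sum_{k=0}^{n-p-1}\binom{p+k}{p}=\sum_{k=0}^{n-p-1}M_k
\le\sum_{\mathcal C}\tau(\mathcal C)\le\sum_{\mathcal C}|\mathcal C|=\binom{n}{p+1}.
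\]
So $\tau(\mathcal C)=|\mathcal C|$ for every class, which means that its members are disjoint.

\emph{At most $p+1$ indices are active.} Otherwise some $I$ contains a basis $B$ of the class $(\theta,m)=(\theta_I,m_I)$ and an active index $j\notin B$. It suffices to find a $p$-subset $D\subset B$ such that $\theta$ solves $P(D\cup\{j\})$, because $D\cup\{j\}$ is then another member of the class that meets $B$.

If $m=0$ or $x_j=0$, any $D$ will do. In the remaining case, $r_i(\theta+u)=m+g_i(u)$ for small $u$ and $i\in B\cup\{j\}$, where the $g_i$ are linear and $g_j\ne0$. Since $\theta$ solves $P(B)$, the sets $\{g_i<0\}$ with $i\in B$ have empty intersection. Helly's theorem in the hyperplane $\{g_j=-1\}$ gives a $p$-subset $D\subset B$ whose sets have no common point in that hyperplane. By scaling, no $u$ has $g_i(u)<0$ for all $i\in D\cup\{j\}$. Thus $\theta$ solves $P(D\cup\{j\})$.
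\end{proof}

\section{Applications}

We close with two consequences of the argument.

\paragraph*{Arbitrary data.} For any data, $f_k$ has at most $\binom{p+k}{p}$ strict local minima, which is the regression form of Clarkson's bound \cite{Clar93}. Indeed, take finitely many strict local minima and surround them by disjoint closed balls, so that $f_k$ is greater on the boundary of each ball than at its centre. These inequalities survive a small perturbation of the data, so each ball still contains a local minimum. By Proposition~\ref{generic}, the perturbed data can be chosen nondegenerate, and Theorem~\ref{main} bounds the number of balls.

\paragraph*{Convex residuals.} The proofs in Sections~2--4 use only nondegeneracy and the convexity and continuity of the $r_i$. Let $r_1,\ldots,r_n$ be any real convex functions on $\mathbb{R}^p$, and let $1\le d\le n$. Suppose that each $P(I)$ with $|I|\ge d$ has a unique solution with exactly $d$ active indices. Waiting for the $d$th head then shows that the $(k+1)$th largest of these functions has $\binom{d-1+k}{k}$ local minima for $0\le k\le n-d$, in agreement with the count in \cite{Gart01}.

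\end{document}
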